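\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{More Samples Can Erase the Communities\\ in an Unsigned Correlation Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Features are often clustered after their sample correlation matrix has been turned into an unsigned network, by taking absolute values and possibly thresholding. We study the cost of this step under the Gaussian heterogeneous block covariance model with $P$ features, $N$ samples, a fixed number of communities of comparable sizes, and signal-to-noise ratios of a common order $s$. We consider weak signals, $Ns^2\to0$, with $N\ge(\log P)^4$ and a cutoff proportional to $N^{-1/2}$. If $N=o(P/\log P)$, the binary unsigned network has the same sharp exact recovery threshold as the raw data; our estimator here is not computationally efficient. If $N\ge(2+\epsilon)P$ and $PN^2s^4\to0$, no method based on the absolute correlations does asymptotically better than random guessing. Recovery is therefore not monotone in the sample size. For $s=P^{-b}$ with $3/4<b<1$, as $N$ grows the network first determines every label, then becomes useless for clustering, and then determines every label again. The main tool is a rigidity theorem for the graph that thresholds the absolute inner products of $P$ uniform points on a sphere in $\R^d$ at a constant multiple of $d^{-1/2}$. When $1\ll d\ll P$, this graph determines the Gram matrix up to vertex signs and a vanishing relative error.
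\end{abstract}

\section{Introduction}

Clustering the features of a data matrix is a basic step in the analysis of gene expression, brain activity and asset returns. A common approach first builds a network from the sample correlations and then searches it for communities. Negatively correlated features can belong together, and many network methods need nonnegative weights, so the signs of the correlations are often discarded. The unsigned form of weighted gene co-expression network analysis (WGCNA) is a leading example \citep{LH}. The weights may be further reduced to binary edges by a cutoff. \citet{Masuda} review these constructions.

\citet{Li} introduced the heterogeneous block covariance model (HBCM), partly out of concern that passing to a network loses information. In this model each feature is a noisy, signed multiple of the latent factor of its community. They fit the raw data by a variational EM algorithm and prove label consistency for the maximizer of a simplified objective. In their simulations the fit outperforms several methods that use absolute correlations. Such comparisons cannot tell whether the fault lies with those methods or with the network itself. We ask what the best possible method can learn from the network.

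For raw data, the limits of clustering have been studied in detail. \citet{Bunea} obtain minimax separation rates for variable clustering with equal loadings. Sharp exact recovery thresholds are known for Gaussian mixtures \citep{Ndaoud,CY}, and \citet{Qing} gives sufficient conditions under individual heterogeneity. These results do not address the loss of signs.

A thresholded correlation matrix is a random geometric graph whose latent dimension $d$ is essentially the sample size. \citet{LS} analyze spectral embedding and clustering when edges join points with large \emph{positive} inner product. For dense graphs of this type, the latent geometry can be recovered up to $d\approx P$, apart from logarithmic factors, and not beyond \citep{LS,MZ}. Recent work treats sparse graphs \citep{FZ}, anisotropic points \citep{MMu}, and smooth kernels with nonzero slope at the origin \citep{MWX}. The spectral approach reads the positions from the linear component of the kernel. An unsigned network has no linear component. Its first nonconstant harmonic has multiplicity of order $d^2$, which exceeds the number of vertices once $d\gg\sqrt P$. \citet{HL} include even kernels in their study of detection, but we know of no recovery result for them in the range $\sqrt P\ll d\ll P$.

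We make three contributions. Throughout, the number of communities, their proportions and the factor correlations are fixed, and $\rho<1$ is the largest absolute correlation between two factors. The signal-to-noise ratios lie between $s$ and a fixed multiple of $s$, and the cutoff is $\tau/\sqrt N$ for any fixed $\tau>0$. Our asymptotic guarantees for the labels assume $Ns^2\to0$ and $N\ge(\log P)^4$.

First, with few samples the network costs nothing at the level of the threshold. If $N=o(P/\log P)$, exact recovery from the binary unsigned network has the sharp threshold $Ns(1-\rho)=4\log P$, which is also the threshold for the raw data (Theorem~\ref{thm:few}). Near the threshold, the estimator restores the sign of every edge, up to vertex signs, by an exhaustive search. Its analysis rests on a dimension-free, mean-square version of Wigner's theorem on maps that preserve absolute inner products.

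Second, with many samples the network can lose the communities entirely. If $N\ge(2+\epsilon)P$ and $PN^2s^4\to0$, every method based on the absolute correlations has adjusted Rand index tending to zero (Theorem~\ref{thm:many}). This holds with unlimited computation and without any thresholding.

Third, these results give a phase diagram that is not monotone in $N$ (Theorem~\ref{thm:phase}). For example, let $s=P^{-0.8}$. The unsigned network built from $P^{0.9}$ samples determines all labels with high probability. The one built from $P^{1.05}$ samples gives no advantage over random guessing. The one built from $P^{1.2}$ samples again determines all labels.

\section{Methodology}

\subsection{Model description}

Fix $K\ge2$, a probability vector $\pi$ with $K$ positive entries, and a positive definite $K\times K$ matrix $\Omega=[\omega_{kl}]$ with unit diagonal. Put $\rho=\max_{k\ne l}|\omega_{kl}|$. The labels $c_1,\dots,c_P$ are drawn independently from $\pi$. The factors $a_1,\dots,a_K\in\R^N$ are the columns of a matrix with independent $\mathcal N(0,\Omega)$ rows. In the HBCM, column $j$ of the $N\times P$ data matrix $X$ is
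\[
x_j=\lambda_ja_{c_j}+\sigma_j\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,I_N),
\]
where $\sigma_j>0$ and the labels, factors and noise vectors are independent. The unit diagonal of $\Omega$ only fixes the scale of the $\lambda_j$. Write $\theta_j=\lambda_j/\sigma_j$. For a fixed $\Lambda\ge1$, the parameter space is
\[
\Theta(s)=\{(\lambda,\sigma): s\le\theta_j^2\le\Lambda s\text{ for all }j\}.
\]
The signs of the loadings and the scales of the features are arbitrary.

Let $R_{jk}=\ip{x_j}{x_k}/(|x_j||x_k|)$ be the sample correlation. Centering the columns would only replace $N$ by $N-1$. Fix $\tau>0$ and put $\chi(z)=1(|z|>\tau)$ and $\psi(z)=\sgn(z)\chi(z)$. We consider three networks. The \emph{weighted unsigned network} is $|R|=[\,|R_{jk}|\,]$. The \emph{binary unsigned network} $A$ and the \emph{signed network} $B$ have zero diagonals and
\[
A_{jk}=\chi(\sqrt NR_{jk}),\qquad B_{jk}=\psi(\sqrt NR_{jk}),\qquad j\ne k.
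\]
A \emph{switching} of a symmetric matrix $G$ is a matrix $DGD$, where $D$ is diagonal with entries $\pm1$. It corresponds to negating some features, which does not change the communities.

Limits are taken as $P\to\infty$, with $N$ and $s$ depending on $P$. An estimator \emph{achieves exact recovery} if it equals $c$ up to a permutation of the labels with probability tending to one, uniformly over $\Theta(s)$. Estimators may depend on $N,K,\pi,\Omega,\Lambda,\tau$ and $s$, but not on $(\lambda,\sigma)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Implied constants may depend on the fixed quantities.

\subsection{Clustering algorithm}

The following procedure is a form of diametrical clustering \citep{Dhillon}. It uses the familiar scheme of a spectral start followed by local refinement \citep{LZ,Gao}, and it runs in polynomial time for fixed $K$. A \emph{signed label matrix} is a $P\times K$ matrix with exactly one nonzero entry in each row, equal to $\pm1$.

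\begin{algo}\label{algo}
\textbf{Input:} a symmetric $P\times P$ matrix $G$, and $K$.
\begin{enumerate}
\item Form $\hat F\in\R^{P\times K}$ from the eigenvectors of the $K$ largest eigenvalues of $G$, each multiplied by the square root of the positive part of its eigenvalue.
\item Choose $K$ rows of $\hat F$ whose spans minimize the sum, over all rows, of the squared distance to the nearest of these $K$ lines. If line $k$ is nearest to row $j$, let $\hat L_{jk}$ be the sign of the inner product of row $j$ with the $k$th chosen row. This defines a signed label matrix $\hat L$.
\item Repeat $\lceil\log_2P\rceil$ times: compute $z_{jk}=(G\hat L)_{jk}/(\hat L^\top G\hat L)_{kk}^{1/2}$ for all $j,k$, then replace each row $j$ of $\hat L$ by $\sgn(z_{jk})e_k^\top$, where $k$ maximizes $|z_{jk}|$.
\end{enumerate}
\textbf{Output:} the positions of the nonzero entries of $\hat L$. Ties and undefined steps are resolved arbitrarily.
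\end{algo}

\subsection{Reconstruction of the signs}\label{sec:signs}

To pass from $A$ to $B$, we list deterministic properties that $B$ is likely to have, and search for a signing of $A$ that has them. The first group of properties concerns a configuration of unit vectors in $\R^d$. In the application $d=N-K$, and the vectors are the directions of the columns of $X$ after the factors are projected out.

For $z,z'\in\R^m$, put $\|z\|_m=|z|/\sqrt m$ and
\[
\ham(z,z')=m^{-1}\#\{i:\chi(z_i)\ne\chi(z_i')\}.
\]
Let $\mathcal D(r)=\PP(\chi(Z)\ne\chi(Z'))$ for standard normal $Z,Z'$ with correlation $r$. For a $P\times d$ matrix $W$ with unit rows $w_j$, write
\[
U=\sqrt d\,W,\qquad Y=\sqrt d\,WW^\top,
\]
so that $Ye_j=Uw_j$. Let $U_0$ consist of the first $n=\lceil\sqrt{Pd}\,\rceil$ rows of $U$. For $V\in\R^{n\times d}$ and $x\in\Sph^{d-1}$, define
\[
\mathcal E_V(x)=\inf\big\{\|z-U_0x\|_n+\|z'-Vy\|_n+\ham(z,z'):\ y\in\Sph^{d-1},\ z,z'\in\R^n\big\}.
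\]
This is small when the rows of $V$ can imitate the edges from $x$ to the first $n$ points. Integrals over the sphere are with respect to the uniform probability measure.

\begin{definition}[Regular configuration]
$W$ is \emph{$\delta$-regular} if the following hold.
\begin{itemize}
\item[(C1)] For $(U_*,m)\in\{(U_0,n),(U,P)\}$, we have $\|U_*^\top U_*/m-I\|\le\delta$, and for all unit $x,y$ and all $z\ge0$,
\[
\big|m^{-1}\#\{i:|(U_*x)_i|\le z\}-\PP(|Z|\le z)\big|\le\delta,\qquad
\big|\ham(U_*x,U_*y)-\mathcal D(\ip xy)\big|\le\delta.
\]
\item[(C2)] For every $V$ with $\|V\|\le2\sqrt n$, we have $\int\mathcal E_V(x)\,dx\le\delta+(P-n)^{-1}\sum_{j>n}\mathcal E_V(w_j)$.
\end{itemize}
\end{definition}

Let $\phi$ be the standard normal density. Put $\kappa=2\phi(\tau)$, $\gamma_0=\kappa^2\tau/2$ and $\ell=P/\sqrt d$. Let $\Lambda_0$ be a sufficiently large constant depending on $\pi,\Omega,\Lambda$.

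\begin{definition}[Regular signed network]
A symmetric $B\in\{0,\pm1\}^{P\times P}$ with zero diagonal is \emph{$\delta$-regular} if there are a $\delta$-regular $W$ and a symmetric matrix $S$ of rank $K$ with the following properties. Here $C=B-S$, and $\Gamma,\Pi$ are the orthogonal projections onto the column spaces of $W,S$.
\begin{itemize}
\item[(N1)] Each row of $B$ differs from the same row of $[\psi(Y_{jk})]$ in at most $\delta P$ entries.
\item[(N2)] $\|C-\kappa\ell\,\Gamma\|\le\delta\ell$.
\item[(N3)] $B_{jk}(C^2)_{jk}\ge\gamma_0\ell$ whenever $B_{jk}\ne0$.
\item[(N4)] The nonzero eigenvalues of $S$ are at least $\ell/\delta$. For all $j,k$, we have $|S_{jk}|\le1$, $|\Pi e_j|\le\Lambda_0/\sqrt P$ and $|\Pi Ce_j|\le\delta\ell/\sqrt P$.
\end{itemize}
\end{definition}

In the application, $S$ carries the communities and $C$ carries the sampling noise. Regularity is preserved by switching, with $(W,S)$ replaced by $(DW,DSD)$. Given $\delta$, let $\hat B_\delta$ be the first $\delta$-regular signed network, in any fixed ordering, whose entrywise absolute value is $A$. If there is none, let $\hat B_\delta=A$.

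\section{Theory}

\subsection{Identifiability of the signs}\label{sec:ident}

When $N<P$, the matrix $R$ is singular, and this constrains its signs. For exact weights the constraint is decisive.

\begin{theorem}\label{thm:weighted}
If $2\le N<P$, then almost surely every symmetric matrix with unit diagonal, rank at most $N$, and entrywise absolute value $|R|$ is a switching of $R$.
\end{theorem}

The proof uses exact values of determinants and says nothing about binary edges. For these we proceed in two steps. The first recovers the geometry approximately.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $d\to\infty$ and $d=o(P)$.
\begin{itemize}
\item[(a)] For every fixed $\delta>0$, a configuration of $P$ independent uniform points of $\Sph^{d-1}$ is $\delta$-regular with probability tending to one.
\item[(b)] If $W,W'$ are $o(1)$-regular and $\max_j\ham(Ye_j,Y'e_j)=o(1)$, then $\|Y-DY'D\|_F=o(P)$ for some diagonal sign matrix $D$.
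\end{itemize}
\end{proposition}

For uniform points, the off-diagonal part of $Y$ has Frobenius norm of order $P$. Suppose we observe only the graph with edges $|\ip{w_j}{w_k}|>\tau/\sqrt d$, and select any $\delta$-regular configuration that produces it, with $\delta\to0$ slowly. Proposition~\ref{prop:rigid} shows that this estimates the Gram matrix consistently, up to switching, throughout $1\ll d\ll P$.

Approximate recovery is not enough for clustering. The communities affect a vanishing fraction of the edges, so a vanishing fraction of wrong signs could hide them. The second step removes every sign error.

\begin{proposition}\label{prop:signs}
Let $d\to\infty$, $d=o(P)$ and $\delta\to0$. For all large $P$, any two $\delta$-regular signed networks with the same entrywise absolute value are switchings of each other.
\end{proposition}

\subsection{Asymptotic properties}\label{sec:asym}

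\begin{condition}\label{cond}
$Ns^2\to0$ and $N\ge(\log P)^4$.
\end{condition}

Put $\mu=\sqrt N\,s$. Condition~\ref{cond} gives $\mu\to0$, so each population correlation is small compared with its sampling error. Fix $\epsilon\in(0,1)$. We start with a benchmark, whose form is familiar from Gaussian mixtures.

\begin{proposition}\label{prop:bench}
\leavevmode
\begin{itemize}
\item[(a)] If $N\to\infty$ and $Ns(1-\rho)\le(4-\epsilon)\log P$, then for every estimator based on $X$, the infimum over $\Theta(s)$ of the probability of recovering $c$ up to permutation tends to zero.
\item[(b)] Assume Condition~\ref{cond}, $Ps\to\infty$ and $Ns(1-\rho)\ge(4+\epsilon)\log P$. Then Algorithm~\ref{algo} achieves exact recovery from any switching of $B$, even one that depends on the data.
\end{itemize}
\end{proposition}

The unsigned network can also be clustered directly, but its signal per edge is of order $\mu^2$ instead of $\mu$. Let $d=N-K$, let $Y_0$ be $\sqrt d$ times one coordinate of a uniform point of $\Sph^{d-1}$, and put $q=\PP(|Y_0|>\tau)$.

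\begin{proposition}\label{prop:direct}
Assume Condition~\ref{cond} and $\min(P/\log P,\,N)\,N^2s^4\to\infty$. Then Algorithm~\ref{algo} achieves exact recovery from $A-q\mathbf 1\mathbf 1^\top$.
\end{proposition}

With few samples, this stronger requirement on the signal can be dropped.

\begin{theorem}\label{thm:few}
Assume Condition~\ref{cond}, $N=o(P/\log P)$ and
\[
Ns(1-\rho)\ge(4+\epsilon)\log P.
\]
Then some estimator based on $A$ achieves exact recovery. If in addition $N^2s^3\to0$, there is a sequence $\delta\to0$ such that $\hat B_\delta$ is a switching of $B$ with probability tending to one, uniformly over $\Theta(s)$.
\end{theorem}

By Proposition~\ref{prop:bench}(a), the constant $4$ cannot be improved even with the raw data. In this regime, every fixed cutoff $\tau$ attains the optimal threshold.

With many samples, the requirement in Proposition~\ref{prop:direct} is necessary up to its logarithm. We measure partial success by the adjusted Rand index (ARI), which is one for perfect agreement and zero for chance agreement.

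\begin{theorem}\label{thm:many}
Assume $N\ge(2+\epsilon)P$ and $PN^2s^4\to0$. Then, uniformly over $\Theta(s)$ and $j$,
\begin{equation}\label{eq:indep}
\big\|\operatorname{Law}(c_j,(|R|,c_{-j}))-\pi\otimes\operatorname{Law}(|R|,c_{-j})\big\|_{\mathrm{TV}}\to0,
\end{equation}
where $c_{-j}$ denotes the other labels. The ARI between the true partition and any partition computed from $|R|$ tends to zero in probability. This holds even if $(\lambda,\sigma)$ is known.
\end{theorem}

Theorem~\ref{thm:many} covers every cutoff, unsigned WGCNA with any power, and spectral clustering of $|R|$. The last is the initialization used by \citet{Li}. The theorem does not apply to their subsequent EM steps, which use $X$. Combining the results gives the phase diagram.

\begin{theorem}\label{thm:phase}
Let $s=P^{-b}$ and $N=\lfloor P^a\rfloor$, where $0<b<1$ and $b<a<2b$.
\begin{itemize}
\item[(a)] Exact recovery is achievable from $B$, and hence from $X$.
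\item[(b)] If $a<1$ or $a>2b-\frac12$, exact recovery is achievable from $A$, and hence from $|R|$.
\item[(c)] If $1<a<2b-\frac12$, every estimator based on $|R|$ or $A$ has ARI tending to zero.
\end{itemize}
Moreover, for $s=P^{-b}$ with $\frac34<b<1$, exact recovery from $|R|$ is achievable when $N=P-1$, while every estimator based on $|R|$ has ARI tending to zero when $N=3P$.
\end{theorem}

For $\frac34<b<1$, the intervals $(b,1)$, $(1,2b-\frac12)$ and $(2b-\frac12,2b)$ are all nonempty. Part (a) shows that the loss in the middle interval comes from the absolute value, since thresholding alone does not cause it.

\section{Discussion}

For weak signals, the cost of an unsigned network depends on whether its signs can be inferred. When $N$ is small relative to $P$, the low rank of the correlation matrix acts as an error-correcting code for them. Additional samples strengthen each correlation but remove this redundancy. An analyst holding $X$ can always discard samples, so the failure of monotonicity belongs to the network as a summary of the data. Proposition~\ref{prop:bench}(b) gives a simple remedy under its assumptions: keep the sign of each edge, and use a method that allows for switching.

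Several questions remain open. First, we have not located the transition exactly. For $s=P^{-b}$ with $\frac34<b<1$, the unresolved range is $P\le N\le(2+o(1))P$ for $|R|$, and $P/\log P\lesssim N\le(2+o(1))P$ for $A$. Second, we do not know whether the signs can be restored in polynomial time when $\sqrt P\ll N\ll P$. Third, a sharp constant in Proposition~\ref{prop:direct} would identify the best cutoff for large $N$. Finally, our proofs assume Gaussian data, fixed $K$ and fixed $\tau$, and they do not cover sparse networks or a growing number of communities.

\section*{Supplemental Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs in Section \ref{sec:ident}}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Every candidate is an entrywise product $\Sigma\circ R$, where $\Sigma$ is a symmetric $\pm1$ matrix with unit diagonal. If $\Sigma_{ij}\Sigma_{jk}\Sigma_{ki}=1$ for all triples, then $\Sigma_{jk}=\Sigma_{1j}\Sigma_{1k}$ and the candidate is a switching.

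Otherwise, take $N+1$ indices containing a triple with product $-1$. The corresponding principal minor of $\Sigma\circ(X^\top X)$ is a polynomial in $X$. Set the columns of the triple to $e_1,\ e_1+e_2,\ e_1+2e_2$, and the other $N-2$ columns to $e_3,\dots,e_N$. The minor then equals $-12$, so the polynomial is not zero. Since $X$ has a density, $\Sigma\circ R$ has rank greater than $N$ almost surely. There are finitely many $\Sigma$.
\end{proof}

We next prove the version of Wigner's theorem that we need. The choice of signs follows the idea in the proof of the exact theorem by \citet{Bargmann}. \citet{CW} show that uniform linear approximation of almost-symmetries cannot be dimension-free in general. Here the approximation is in mean square.

\begin{lemma}\label{lem:wigner}
Let $d\to\infty$ and let $\Phi:\Sph^{d-1}\to\Sph^{d-1}$ be measurable. Suppose that $\mathcal G\subset\Sph^{d-1}$ has measure $1-o(1)$ and
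\[
\sup_{x,y\in\mathcal G}\big|\,|\ip{\Phi(x)}{\Phi(y)}|-|\ip xy|\,\big|=o(1).
\]
Then $\int\min_\pm|\Phi(x)\pm Ox|^2\,dx=o(1)$ for some orthogonal matrix $O$.
\end{lemma}

\begin{proof}
Extend $\Phi$ by $\Phi(g)=\Phi(g/|g|)$, and let $g_0,g$ be independent $\mathcal N(0,I_d/d)$ vectors. By Fubini's theorem we can fix $g_0$ and a set $\mathcal H$ of values of $g$, of probability $1-o(1)$, with the following properties uniformly on $\mathcal H$. The directions of $g_0$, $g$ and $g_0+g$ lie in $\mathcal G$, the norms $|g_0|$ and $|g|$ are $1+o(1)$, and $\ip{g_0}{g}=o(1)$.

For $g\in\mathcal H$, the unit vectors $\Phi(g_0)$ and $\Phi(g)$ have inner product $o(1)$. The unit vector $\Phi(g_0+g)$ has absolute inner product $2^{-1/2}+o(1)$ with each of them. Hence there is a measurable choice $\Psi(g)\in\{\pm\Phi(g)\}$ such that
\[
\Phi(g_0+g)=\pm2^{-1/2}\big(\Phi(g_0)+\Psi(g)\big)+o(1)
\]
in norm. Put $\Psi=\Phi$ outside $\mathcal H$. For $g,g'\in\mathcal H$, the hypothesis applied to $g_0+g$ and $g_0+g'$ gives
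\[
|1+\ip{\Psi(g)}{\Psi(g')}|=|1+\ip g{g'}|+o(1).
\]
Both expressions inside the absolute values are at least $-o(1)$, so $\ip{\Psi(g)}{\Psi(g')}=\ip g{g'}+o(1)$. Therefore
\begin{equation}\label{eq:couple}
\E\ip{\Psi(g)}{\Psi(g')}=\E\ip g{g'}+o(1),
\end{equation}
uniformly over all couplings of two $\mathcal N(0,I_d/d)$ vectors.

Let $u_m$ be the squared $L^2$ norm of the degree $m$ part of the Hermite expansion of $\Psi$, so that $\sum_mu_m=1$. For jointly Gaussian vectors with correlation $r$, \eqref{eq:couple} reads $\sum_mu_mr^m=r+o(1)$. Taking $r=0$ gives $u_0=o(1)$. Taking $r=\frac12$ gives $\frac12-o(1)\le\frac12u_1+\frac14(1-u_1)$, so $u_1=1-o(1)$. Thus $\E|\Psi(g)-Tg|^2=o(1)$ for some matrix $T$.

Now take $g'=Jg$ in \eqref{eq:couple}, where $J$ is a symmetric orthogonal matrix with $(T^\top T-I)J\succeq0$. This gives $\tr((T^\top T-I)J)=o(d)$. The singular values $t_i$ of $T$ therefore satisfy $\sum_i(t_i-1)^2\le\sum_i|t_i^2-1|=o(d)$. An orthogonal polar factor $O$ of $T$ has $\E|Tg-Og|^2=o(1)$. The claim follows because $\E(|g|-1)^2\to0$.
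\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
(a) Note that $n/d\to\infty$ and $n/P\to0$. We use three standard facts from \citet[Theorems 4.6.1, 8.3.23 and 5.1.4]{Vershynin}. The sample covariance of $m\ge d$ independent isotropic sub-Gaussian vectors in $\R^d$ has error $O_\PP(\sqrt{d/m})$ in operator norm. The same rate holds uniformly for empirical frequencies over a class of VC dimension $O(d)$. A centered $1$-Lipschitz function on $\Sph^{d-1}$ has sub-Gaussian norm $O(d^{-1/2})$.

The events in (C1) are Boolean combinations of at most four half-spaces, so they have VC dimension $O(d)$. Their probabilities converge uniformly to the Gaussian ones, because two coordinates of $\sqrt d\,w_1$ converge in total variation to $\mathcal N(0,I_2)$. This proves (C1).

For (C2), condition on $U_0$ with $\|U_0\|\le2\sqrt n$. Each $\mathcal E_V$ is then $2$-Lipschitz. Its average over $w_{n+1},\dots,w_P$ is within $\delta/2$ of its integral, except with probability $2\exp(-\gamma\delta^2Pd)$ for an absolute $\gamma>0$. Also $|\mathcal E_V-\mathcal E_{V'}|\le\|V-V'\|/\sqrt n$. The ball $\|V\|\le2\sqrt n$ has a $(\delta\sqrt n/4)$-net of size at most $(1+16/\delta)^{nd}$. Since $n=o(P)$, a union bound gives (C2).

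(b) The Hermite expansion of $\chi$ has only even terms, and its quadratic term is nonzero. Hence $\mathcal D$ is even, continuous and strictly decreasing on $[0,1]$, with $\mathcal D(1)=0$. For either configuration and for unit $x,y$, property (C1) therefore gives
\begin{align}
\ham(U_*x,U_*y)=o(1)\ &\Longrightarrow\ \min_\pm|x\pm y|=o(1),\label{eq:inj}\\
\|z-U_*x\|_m=o(1)\ &\Longrightarrow\ \ham(z,U_*x)=o(1).\label{eq:stab}
\end{align}
For \eqref{eq:stab}, note that for any $h>0$, a fraction $O(h)+o(1)$ of the entries of $U_*x$ lie within $h$ of $\pm\tau$, and a fraction at most $\|z-U_*x\|_m^2/h^2$ move by $h$ or more.

By the symmetry of $Y$ and $Y'$,
\begin{equation}\label{eq:avg}
\frac1P\sum_j\ham(U_0w_j,U_0'w_j')=\frac1n\sum_{i\le n}\ham(Ye_i,Y'e_i)=o(1).
\end{equation}
Take $V=U_0'$ in (C2) for $W$. Since $\mathcal E_V(w_j)\le\ham(U_0w_j,U_0'w_j')$, we get $\int\mathcal E_V=o(1)$.

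Let $\Phi(x)$ be a unit vector $y$ minimizing $\ham(U_0x,U_0'y)$. We choose it as a function of the binary pattern $\chi(U_0x)$, so it is measurable. By Markov's inequality and \eqref{eq:stab}, $\ham(U_0x,U_0'\Phi(x))=o(1)$ uniformly on a set $\mathcal G$ of measure $1-o(1)$. The triangle inequality for $\ham$ and (C1) now give
\[
\mathcal D(\ip{\Phi(x)}{\Phi(y)})=\mathcal D(\ip xy)+o(1)\quad\text{uniformly for }x,y\in\mathcal G.
\]
So Lemma~\ref{lem:wigner} applies. Rotating $W'$ changes neither $Y'$ nor (C1), so we may take $O=I$. By (C1), the integral of $\ham(U_0'\Phi(x),U_0'x)$ is $o(1)$. Hence
\[
o(1)=\int\ham(U_0x,U_0'x)\,dx=\frac1n\sum_{i\le n}\mathcal D(\ip{w_i}{w_i'})+o(1).
\]
It follows that $\|U_0-D_0U_0'\|_F^2=o(nd)$ for a diagonal sign matrix $D_0$. As $\|W\|^2\le2P/d$,
\[
\frac1P\sum_j\|(U_0-D_0U_0')w_j\|_n^2=o(1).
\]
Together with \eqref{eq:stab} and \eqref{eq:avg}, this gives $\ham(U_0'w_j,U_0'w_j')=o(1)$ for all but $o(P)$ indices $j$. By \eqref{eq:inj}, $\|W-DW'\|_F^2=o(P)$ for some diagonal sign matrix $D$. Finally,
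\[
\|Y-DY'D\|_F\le\sqrt d\,(\|W\|+\|W'\|)\,\|W-DW'\|_F=o(P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:signs}]
Consider any sequence of such pairs $B,B'$, and mark the objects belonging to $B'$ by primes. Replace $B'$ by a switching that minimizes the Frobenius norm of $\Delta=B-B'$. Call an edge \emph{flipped} if $\Delta_{jk}\ne0$, in which case $\Delta_{jk}=2B_{jk}=-2B_{jk}'$. We show that $\Delta=0$ for large $P$.

By minimality, at most half of the edges at any vertex are flipped. By (N1) and (C1), every degree is $(\PP(|Z|>\tau)+o(1))P$. Apart from the exceptions allowed in (N1), a flipped edge has $|Y_{jk}-Y_{jk}'|>2\tau$. The switching supplied by Proposition~\ref{prop:rigid}(b) thus has $o(P^2)$ flipped edges, and so $\|\Delta\|_F^2=o(P^2)$.

On a flipped edge, (N3) gives $\Delta_{jk}(C^2-C'^2)_{jk}\ge\gamma_0\ell\Delta_{jk}^2$. Summing and using the symmetry of the matrices, we obtain
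\begin{equation}\label{eq:key}
\gamma_0\ell\|\Delta\|_F^2\le\ip{\Delta}{C^2-C'^2}=\ip{(C+C')\Delta}{C-C'}.
\end{equation}

\emph{Step 1: small sets of coordinates.} Let $I_J$ be the coordinate projection onto $J$. If $|J|\le\gamma P$, then for every fixed $z$ and uniformly over unit $x$, (C1) gives
\[
\frac1P\sum_{i\in J}(Ux)_i^2\le\gamma z^2+\frac1P\sum_i\big((Ux)_i^2-z^2\big)_+=\gamma z^2+\E(Z^2-z^2)_++o(1).
\]
Thus $\|\Gamma I_J\|$ is arbitrarily small when $\gamma$ is small and $P$ is large, and the same holds for $\Gamma'$. Fix $\eta>0$. By (N2), we can fix $\gamma>0$ so that, for large $P$,
\begin{equation}\label{eq:spread}
\|(C+C')I_J\|\le\eta\ell\quad\text{whenever }|J|\le\gamma P.
\end{equation}
Let $T$ be the set of vertices with more than $\gamma P$ flipped edges. Then $|T|=o(P)$, so $\|Y'I_T\|\le\|Y'\|\,\|\Gamma'I_T\|=o(\ell)$.

\emph{Step 2: vertices with many flipped edges.} We claim that $|(I-\Gamma)Y'e_j|\ge\gamma_1\sqrt P$ for all $j\in T$ and large $P$, for some constant $\gamma_1>0$. Otherwise, along a subsequence there are $j\in T$ and $x$ with $\|Y'e_j-Ux\|_P=o(1)$. By (C1), $|x|\to1$, so we may take $|x|=1$. By \eqref{eq:stab} and (N1), $\ham(Ux,Uw_j)=o(1)$. Then \eqref{eq:inj} shows that either $\|Y'e_j-Ye_j\|_P=o(1)$ or $\|Y'e_j+Ye_j\|_P=o(1)$. In the first case only $o(P)$ edges at $j$ are flipped, contrary to $j\in T$. In the second case all but $o(P)$ of them are flipped, contrary to minimality. This proves the claim.

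Now $(I-\Gamma)Y'=(I-\Gamma)(\Gamma'-\Gamma)Y'$ and $|Y'e_j|\le2\sqrt P$. By (N2), there is therefore a constant $\gamma_2>0$ such that
\begin{equation}\label{eq:dense}
|(C-C')Y'e_j|\ge\gamma_2\ell\sqrt P,\qquad j\in T.
\end{equation}
Summing squares over $T$ and using $\|Y'I_T\|=o(\ell)$ gives $\sqrt{P|T|}\le o(1)\|C-C'\|_F$.

\emph{Step 3: the bound $\|\Delta\|_F=o(\ell)$.} Apply \eqref{eq:spread} to each column of $\Delta$ outside $T$, and use $\|\Delta I_T\|_F\le2\sqrt{P|T|}$ for the rest. This gives
\[
\|(C+C')\Delta\|_F\le\eta\ell\|\Delta\|_F+o(\ell)\|C-C'\|_F.
\]
The matrix
\begin{equation}\label{eq:SS}
S-S'=\Delta-(C-C')
\end{equation}
has rank at most $2K$, and $\|C\|,\|C'\|=O(\ell)$. Hence $\|C-C'\|_F\lesssim\|\Delta\|_F+\ell$, with a constant that does not depend on $\eta$. Now \eqref{eq:key} yields $\|\Delta\|_F^2\lesssim(\eta+o(1))(\|\Delta\|_F+\ell)^2$. Since $\eta$ was arbitrary, $\|\Delta\|_F=o(\ell)$. From here on take $\eta=\gamma_0/2$.

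\emph{Step 4: the set $T$ is empty.} By \eqref{eq:SS}, $\|S-S'\|=O(\ell)$. We also have
\begin{equation}\label{eq:perp}
(I-\Pi)S'=(I-\Pi)(S'-S)=(I-\Pi)(S'-S)\Pi'.
\end{equation}
The eigenvalue bound in (N4) thus gives $\|(I-\Pi)\Pi'\|=o(1)$. By (N4), $\|C\Pi\|\le\|\Pi C\|_F\le\delta\ell$, and so $\|C\Pi'\|=o(\ell)$ too. In the same way, $\|C'\Pi'\|$ and $\|C'\Pi\|$ are $o(\ell)$. By \eqref{eq:SS}, both $\Pi(S-S')$ and $(S-S')\Pi'$ have norm $o(\ell)$. With \eqref{eq:perp}, this gives $\|S-S'\|=o(\ell)$. Hence $\|C-C'\|=o(\ell)$, and \eqref{eq:dense} forces $T=\emptyset$.

\emph{Step 5: conclusion.} By \eqref{eq:perp}, (N4) and $|Ce_j|\le2\sqrt P$,
\[
|(CS')_{jk}|\le|\Pi Ce_j|\,|S'e_k|+|Ce_j|\,\|S-S'\|\,|\Pi'e_k|=o(\ell)
\]
uniformly in $j,k$. The same bound holds for $C'S$ by symmetry, and for $CS$ and $C'S'$ directly from (N4). Since $\sum_{j,k}|\Delta_{jk}|=\frac12\|\Delta\|_F^2$, we get
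\[
|\ip{(C+C')\Delta}{S-S'}|\le o(\ell)\|\Delta\|_F^2.
\]
As $T$ is empty, \eqref{eq:spread} gives $|\ip{(C+C')\Delta}{\Delta}|\le\eta\ell\|\Delta\|_F^2$. Substituting \eqref{eq:SS} into \eqref{eq:key}, we find $\gamma_0\|\Delta\|_F^2\le(\gamma_0/2+o(1))\|\Delta\|_F^2$. Therefore $\Delta=0$.
\end{proof}

\section{Proofs in Section \ref{sec:asym}}

\subsection{Reduction to uniform points}

Correlations do not depend on the scales of the columns, so take $\sigma_j=1$. Use orthonormal coordinates in which the first $K$ axes span the factors, and let $d=N-K$. Then $x_j=(\xi_j,g_j)$ with $\xi_j=\theta_ja_{c_j}+\zeta_j$. Given the labels and factors, the vectors $\zeta_j\sim\mathcal N(0,I_K)$ and $g_j\sim\mathcal N(0,I_d)$ are independent. Put $w_j=g_j/|g_j|$ and $p_j=\xi_j/|x_j|$. With $Y$ as in Section~\ref{sec:signs},
\[
\sqrt NR_{jk}=M_{jk}+\beta_{jk}Y_{jk},\qquad M_{jk}=\sqrt N\ip{p_j}{p_k},\qquad
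\beta_{jk}=\sqrt{\tfrac Nd(1-|p_j|^2)(1-|p_k|^2)}.
\]
Let $\mathcal F$ be generated by the labels, the factors, and all $\xi_j$ and $|g_j|$. Given $\mathcal F$, the matrices $M,\beta$ are fixed, and the $w_j$ are independent and uniform.

Assume Condition~\ref{cond} and $Ns\ge\log P$. By the law of large numbers and chi-squared tail bounds, the following $\mathcal F$-measurable relations hold with probability tending to one:
\begin{equation}\label{eq:good}
\begin{gathered}
\#\{j:c_j=k\}=(\pi_k+o(1))P,\qquad \ip{a_k}{a_l}=(\omega_{kl}+o(1))N,\\
\max_j|\zeta_j|^2\le(2+o(1))\log P,\qquad \sum_j|\zeta_j|^2\le2KP,\qquad \max_j\big||x_j|^2/N-1\big|=o(1).
\end{gathered}
\end{equation}
They imply, uniformly in $j,k$,
\[
|p_j|^2=O(s),\qquad M_{jk}=O(\mu),\qquad \beta_{jk}-1=O(s)=o(\mu^2).
\]
In the proofs of the recovery guarantees we condition on $\mathcal F$ and assume \eqref{eq:good}. All estimates are uniform over $\Theta(s)$.

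For a function $h$, let $\hat h_m$ be its coefficients in the orthonormal polynomials of $Y_0$. These polynomials begin with $1$ and $y$, and alternate in parity. For uniform $w$ and unit $x,y$ with $r=\ip xy$, the Funk--Hecke formula and Laplace's integral \citep[Chapter 2]{AH} state that
\begin{equation}\label{eq:FH}
\E\,h(\sqrt d\ip wx)\,h'(\sqrt d\ip wy)=\sum_m\hat h_m\hat h_m'Q_m(r),\qquad
Q_m(r)=\E\big(r+\mathrm i\sqrt{1-r^2}\,v\big)^m.
\end{equation}
Here $h,h'$ are square integrable and $v$ is one coordinate of a uniform point of $\Sph^{d-2}$. Thus $Q_0=1$ and $Q_1(r)=r$. Since $|r+\mathrm i\sqrt{1-r^2}\,v|\le\min(1,|r|+|v|)$,
\begin{equation}\label{eq:Q}
\sup_{m\ge m_0}|Q_m(r)|\lesssim(|r|+d^{-1/2})^{m_0},\qquad m_0=1,2,3.
\end{equation}

The next lemma uses decoupling and matrix concentration, an established approach to kernel matrices \citep{KRM,FZ}.

\begin{lemma}\label{lem:kernel}
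Let the functions $h_{jk}=h_{kj}$ satisfy $|h_{jk}(y)|\lesssim1+|y|$. Suppose that each has $\hat h_0=0$, $|\hat h_1|\le\alpha_1$ and $|\hat h_2|\le\alpha_2$. Let $H$ have zero diagonal and $H_{jk}=h_{jk}(Y_{jk})$ for $j\ne k$. Then
\[
\E\|H\|\lesssim\sqrt{P\log P}+P(\alpha_1d^{-1/4}+\alpha_2d^{-1/2}+d^{-3/4}).
\]
\end{lemma}

\begin{proof}
Let $\Xi=\max_j\sum_{k\ne j}(1+|Y_{jk}|)^3$. Each sum has independent terms, mean $O(P)$ and variance $O(P)$. The expected largest deviation is at most the square root of the sum of the variances, so $\E\Xi=O(P)$.

For a uniformly random subset $J$, we have $H=4\E_J[I_JHI_{J^c}]$. It suffices to bound one such block. Given $(w_k)_{k\notin J}$, its rows $z_j$, $j\in J$, are independent. For independent vectors in dimension at most $P$, \citet[Theorem 5.1]{Tropp} gives
\[
\E\Big\|\sum_jz_jz_j^\top\Big\|\lesssim\Big\|\sum_j\E z_jz_j^\top\Big\|+\log P\cdot\E\max_j|z_j|^2.
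\]
We apply this conditionally. We have $\max_j|z_j|^2\lesssim\Xi$. The diagonal entries of $\sum_j\E z_jz_j^\top$ are $O(P)$. By \eqref{eq:FH} and \eqref{eq:Q}, its off-diagonal absolute row sums are $O(P\,\Xi\,(\alpha_1^2d^{-1/2}+\alpha_2^2d^{-1}+d^{-3/2}))$. Bound its norm by its largest absolute row sum, then take expectations and square roots.
\end{proof}

Let $f_d$ be the density of $Y_0$. It converges to $\phi$ on compact sets, together with all its derivatives. Put $\kappa_0=2f_d(\tau)$ and $\kappa_1=\E[Y_0\psi(Y_0)]$. Both tend to $\kappa$.

\begin{lemma}\label{lem:signed}
Let $S=\kappa_0M$ and $C=B-S$.
\begin{itemize}
\item[(i)] $\|C-\kappa_1(Y-\sqrt d\,I)\|=O_\PP(\sqrt{P\log P}+P\mu^3+Pd^{-3/4})$.
\item[(ii)] For any $\mathcal F$-measurable unit vector $v$, $\max_j|(Cv)_j|=O_\PP(\sqrt{\log P}+\mu^3\sqrt P)$.
\item[(iii)] If $\mu^3\sqrt d\to0$ and $d\log P=o(P)$, then (N3) holds with probability tending to one.
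\end{itemize}
\end{lemma}

\begin{proof}
The first three coefficients of $y\mapsto\psi(u+\beta y)$ are smooth in $(u,\beta)$ near $(0,1)$, uniformly in large $d$. Those of degrees $0$ and $2$ are odd in $u$, and that of degree $1$ is even in $u$. By Taylor's theorem and $\beta_{jk}-1=o(\mu^2)$, the coefficients of $C_{jk}$ as a function of $Y_{jk}$ are
\begin{equation}\label{eq:coef}
O(\mu^3),\qquad\kappa_1+O(\mu^2),\qquad O(\mu)
\end{equation}
in degrees $0,1,2$. The diagonal entries of $C$ are $O(\mu)$.

For (i), subtract the constant term and $\kappa_1y$, and apply Lemma~\ref{lem:kernel} with $\alpha_1=O(\mu^2)$ and $\alpha_2=O(\mu)$. The terms $\mu^2d^{-1/4}$ and $\mu d^{-1/2}$ are each at most $\mu^3+d^{-3/4}$.

For (ii), the off-diagonal entries in row $j$ of $C$ are independent and bounded, with means $O(\mu^3)$. Apply Hoeffding's inequality and a union bound.

For (iii), condition on $w_j,w_k$ and let $r=\ip{w_j}{w_k}$. The products $C_{ji}C_{ik}$, $i\notin\{j,k\}$, are independent and bounded. By \eqref{eq:FH}, \eqref{eq:Q} and \eqref{eq:coef}, each has mean
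\[
(\kappa^2+o(1))r+O(\mu^6+r^2+1/d).
\]
With probability tending to one, $|r|=o(1)$ uniformly over all pairs, and all the sums are within $O(\sqrt{P\log P})=o(\ell)$ of their conditional means. On an edge, $B_{jk}r\ge(\tau-o(1))/\sqrt d$. Hence $B_{jk}(C^2)_{jk}\ge(\kappa^2\tau-o(1))\ell$.
\end{proof}

\subsection{Recovery guarantees and the benchmark}

\begin{lemma}\label{lem:algo}
Let $G=FF^\top+C$ be symmetric, where $F\in\R^{P\times K}$ has rows $f_j$. Let $L$ be a signed label matrix for labels $c$, with at least $\gamma P$ members in each class for a fixed $\gamma>0$. Let $v_1,\dots,v_K$ be unit vectors with $|\ip{v_k}{v_l}|\le1-\gamma$ for $k\ne l$. Suppose that for some $\nu=\nu_P>0$:
\begin{itemize}
\item[(L1)] $|f_j|\le\sqrt\nu/\gamma$ and $L_{jc_j}\ip{f_j}{v_{c_j}}\ge\max_{k\ne c_j}|\ip{f_j}{v_k}|+\gamma\sqrt\nu$ for all $j$;
\item[(L2)] $\sum_j\dist^2(f_j,\R v_{c_j})=o(P\nu)$;
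\item[(L3)] $\|C\|=o(P\nu)$ and $\max_{j,k}|(CL)_{jk}|=o(P\nu)$.
\end{itemize}
Then, for large $P$, Algorithm~\ref{algo} returns $c$ up to permutation from every switching of $G$.
\end{lemma}

\begin{proof}
The hypotheses are invariant under switching, so consider $G$ itself. Weyl's inequality gives $\|\hat F\hat F^\top-FF^\top\|\le2\|C\|$. By the Powers--St{\o}rmer inequality, $\min_O\|\hat FO-F\|_F^2$, over orthogonal $O$, is at most the nuclear norm of this difference. It is therefore $o(P\nu)$.

After this rotation, all but $o(P)$ rows of $\hat F$ have length at least $\gamma\sqrt\nu/2$ and make an angle $o(1)$ with $L_{jc_j}v_{c_j}$. Choosing one such row from each class in step 2 costs $o(P\nu)$. An optimal choice must then contain a line at angle $o(1)$ from each $\R v_k$. So, after permuting and negating its columns, the initial $\hat L$ differs from $L$ in $o(P)$ rows. Step 3 commutes with these column operations.

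Suppose $\hat L$ differs from $L$ in $h=o(P)$ rows. Put $t_k=\sum_{j:c_j=k}|\ip{f_j}{v_k}|\asymp P\sqrt\nu$. Then
\[
F^\top\hat Le_k=t_kv_k+o(P\sqrt\nu),\qquad(\hat L^\top G\hat L)_{kk}=(1+o(1))t_k^2.
\]
Using (L3), we get, uniformly in $j,k$,
\[
z_{jk}=\ip{f_j}{v_k}+o(\sqrt\nu)+(1+o(1))\,(C(\hat L-L))_{jk}/t_k.
\]
By (L1), row $j$ is updated correctly unless row $j$ of $C(\hat L-L)$ has norm at least a fixed multiple of $P\nu$. Since $\|C(\hat L-L)\|_F^2\le4h\|C\|^2$, there are at most $o(1)h$ such rows. The estimates are uniform over $h$ up to its initial value. Each iteration thus at least halves the number of errors, and none remain at the end.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
(a) Take $\sigma_j=1$ and $\lambda_j=\pm\sqrt s$ with independent fair signs, and reveal the factors. The pairs $(c_j,x_j)$ are then independent and identically distributed. Choose $k\ne l$ with $|\omega_{kl}|=\rho$. The Bayes error $e$ for one label satisfies
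\[
e\ge\min(\pi_k,\pi_l)\ \PP\big(Z>\tfrac12\sqrt s\,\min_\pm|a_k\pm a_l|\big),
\]
where the factors are held fixed. With probability tending to one, $\min_\pm|a_k\pm a_l|^2=(2+o(1))N(1-\rho)$, and then $e\ge P^{-1+\epsilon/4-o(1)}$. Any estimator recovers $c$ up to permutation with conditional probability at most $K!(1-e)^P\to0$. The infimum over $\Theta(s)$ is at most the average over the signs.

(b) We check Lemma~\ref{lem:algo} with $f_j=(\kappa_0\sqrt N)^{1/2}p_j$, $\nu=\mu$, $v_k=a_k/|a_k|$ and $L_{jc_j}=\sgn\theta_j$. For $k\ne c_j$, let $u=v_{c_j}\pm v_k$. Then $\ip{v_{c_j}}{u}=|u|^2/2\ge1-\rho-o(1)$. By \eqref{eq:good},
\[
\sgn(\theta_j)\ip{\xi_j}{u}\ge|u|\Big((1-o(1))\sqrt{Ns(1-\rho)/2}-\sqrt{(2+o(1))\log P}\Big)\gtrsim\sqrt{Ns}.
\]
Together with $|p_j|^2=O(s)$, this gives (L1). Property (L2) follows from $\sum_j|\zeta_j|^2=o(PNs)$.

The usual singular value bounds for the Gaussian matrix with rows $g_j$ give $\|Y-\sqrt d\,I\|=O_\PP(P/\sqrt d+\sqrt P)$. We have $\mu\to0$, $\mu\sqrt d\to\infty$, and $P\mu^2=(Ps)(Ns)\gg\log P$. So (L3) follows from Lemma~\ref{lem:signed}(i), and from part (ii) applied to the normalized columns of $L$.
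\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:direct}]
The hypothesis says that $\mu^4\gg(\log P)/P+1/N$. In particular, $Ns=\mu\sqrt N\gg N^{1/4}\ge\log P$. By \eqref{eq:good}, $M_{jk}=\sqrt N\theta_j\theta_k\omega_{c_jc_k}+o(\mu)$ uniformly. Put $\kappa_2=-f_d'(\tau)$, which tends to $\tau\phi(\tau)>0$. For $j\ne k$, Taylor's theorem gives
\[
\E[A_{jk}\mid\mathcal F]=q+\kappa_2M_{jk}^2+O(\mu^4+s)=q+\kappa_2N\theta_j^2\theta_k^2\omega_{c_jc_k}^2+o(\mu^2).
\]
Choose unit vectors $v_k\in\R^K$ with Gram matrix $[\omega_{kl}^2]$. Let $f_j=\sqrt{\kappa_2N}\,\theta_j^2v_{c_j}$, $\nu=\mu^2$ and $L_{jc_j}=1$. Then (L1) and (L2) hold.

The degree one coefficient of $y\mapsto\chi(u+\beta y)$ is odd in $u$. Lemma~\ref{lem:kernel}, with $\alpha_1=O(\mu)$ and $\alpha_2=O(1)$, gives
\[
\|A-\E[A\mid\mathcal F]\|=O_\PP(\sqrt{P\log P}+P\mu d^{-1/4}+Pd^{-1/2})=o_\PP(P\mu^2).
\]
By Hoeffding's inequality, the largest entry of $(A-\E[A\mid\mathcal F])L$ in absolute value is $O_\PP(\sqrt{P\log P})$. The diagonal contributes $O(1)=o(P\mu^2)$. This proves (L3) for $G=A-q\mathbf 1\mathbf 1^\top$, and Lemma~\ref{lem:algo} applies.
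\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
First suppose that $N^2s^3=\mu^3\sqrt N\to0$. We show that, for each fixed $\delta>0$, $B$ is $\delta$-regular with probability tending to one. We use the true $W$ and $S=\kappa_0M$.

The configuration $W$ is $o(1)$-regular by Proposition~\ref{prop:rigid}(a). An off-diagonal entry $B_{jk}$ can differ from $\psi(Y_{jk})$ only if $|Y_{jk}|=\tau+O(\mu)$, so (C1) gives (N1). Property (C1) also gives $\|Y-\ell\Gamma\|=o(\ell)$. Since $\sqrt d=o(\ell)$ and the bound in Lemma~\ref{lem:signed}(i) is $o_\PP(\ell)$, we get (N2). Lemma~\ref{lem:signed}(iii) is (N3).

For (N4), \eqref{eq:good} and the positive definiteness of $\Omega$ show that the smallest eigenvalue of $\sum_jp_jp_j^\top$ is at least a fixed multiple of $Ps$. Hence $S$ has rank $K$, and its nonzero eigenvalues are $\gtrsim P\mu\asymp Ns\,\ell\gg\ell$. Since $|p_j|^2=O(s)$, we also get $|\Pi e_j|^2=O(1/P)$, with a constant depending only on $\pi,\Omega,\Lambda$. This determines $\Lambda_0$. The entries of $S$ are $O(\mu)$. Finally, Lemma~\ref{lem:signed}(ii), applied to an orthonormal basis of the range of $S$, gives $\max_j|\Pi Ce_j|=o_\PP(\sqrt{P/d})=o_\PP(\ell/\sqrt P)$.

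These statements are uniform over $\Theta(s)$. By a diagonal argument, they remain true for a sequence $\delta\to0$ that does not depend on $(\lambda,\sigma)$. Proposition~\ref{prop:signs} then shows that $\hat B_\delta$ is a switching of $B$ with probability tending to one. Since $Ps\ge Ns\to\infty$, Proposition~\ref{prop:bench}(b) shows that Algorithm~\ref{algo} achieves exact recovery from $\hat B_\delta$.

In general, use this estimator for those $P$ with $\mu\le N^{-1/5}$, along which $\mu^3\sqrt N\to0$. Along the remaining $P$, we eventually have $\min(P/\log P,N)\mu^4\ge N^{1/5}\to\infty$, so Proposition~\ref{prop:direct} applies.
\end{proof}

\subsection{Impossibility for the unsigned network}

We reveal every column but one, a common device for geometric graphs (see the discussion in \citealp{MWX}). What remains is a phase retrieval problem. The factor $2$ below is the weak recovery threshold for noiseless real phase retrieval of \citet{MMo}. We adapt their second moment method to compare two laws with different offsets.

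\begin{lemma}\label{lem:phase}
Let $w$ be uniform on $\Sph^{d-1}$ and let $g_1,\dots,g_n\sim\mathcal N(0,I_d)$, all independent. For $m\in\R^n$, let $\mathcal P_m$ be the law of $(g_k,|m_k+\ip{g_k}{w}|)_{k\le n}$. If $n\to\infty$, $\liminf d/n>2$ and $\sum_km_k^4\to0$, then $\|\mathcal P_m-\mathcal P_0\|_{\mathrm{TV}}\to0$.
\end{lemma}

\begin{proof}
Choose a positive $t\to0$ with $\sum_km_k^4\le t^4$. Put $\eta=t/\sqrt n$ and $\eta_k=\eta+m_k^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eta}
\sum_k\eta_k=O(t\sqrt n),\qquad\sum_k\eta_k^2=O(t^2),\qquad\sum_km_k^2/\eta\le nt.
\end{equation}
For $\alpha\in(0,1)$, let $\mathcal P_m^\alpha$ be the law of $(g_k,y_k)_{k\le n}$, where
\[
y_k=\pm\big(m_k+\sqrt\alpha\ip{g_k}{w}+\sqrt{1-\alpha}\,Z_k\big)
\]
with independent fair signs and independent standard normal $Z_k$. As $\alpha\uparrow1$, the law of $(g_k,|y_k|)_k$ converges weakly to $\mathcal P_m$. Total variation is lower semicontinuous under weak convergence, so it suffices to bound $\|\mathcal P_m^\alpha-\mathcal P_0^\alpha\|_{\mathrm{TV}}$ uniformly in $\alpha$.

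Under the reference law $\mathcal Q$, let the $g_k$ be as before, and let the $y_k$ be independent $\mathcal N(0,1+\eta)$ variables, independent of the $g_k$. Write $\phi_\eta$ for their density and $\mathcal L_m=d\mathcal P_m^\alpha/d\mathcal Q$. Let $\phi^{(r)}$ be the standard bivariate normal density with correlation $r$. Completing the square gives
\begin{align*}
I(r;u,u')&:=\int\frac{\phi^{(r)}(y-u,y-u')}{\phi_\eta(y)}\,dy\\
&=\frac{1+\eta}{\sqrt{(1-r)(1+2\eta-r)}}\exp\Big\{\frac{(u+u')^2}{4(1+2\eta-r)}-\frac{(u-u')^2}{4(1-r)}\Big\}.
\end{align*}
Put $J(r;u,u')=\frac12I(r;u,u')+\frac12I(-r;u,-u')$. Let $w'$ be an independent copy of $w$. Integrating over the $(g_k,y_k)$ first, we obtain
\[
\E_{\mathcal Q}[\mathcal L_u\mathcal L_{u'}]=\E\prod_kJ(\alpha\ip{w}{w'};u_k,u_k'),\qquad u,u'\in\{0,m\}.
\]

For $|r|\le\frac12$, the formula for $I$ gives $(1-r)I(r;u_k,\pm u_k')=1\pm u_ku_k'+O(\eta_k|r|+\eta_k^2)$. The terms $\pm u_ku_k'$ enter $(1-r^2)J$ with weights $(1\pm r)/2$, so
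\[
(1-r^2)J(r;u_k,u_k')=1+O(\eta_k|r|+\eta_k^2).
\]
For all $|r|<1$, the same formula gives
\[
0\le(1-r^2)J(r;u_k,u_k')\le\exp\{\eta+m_k^2/(2\eta)\}.
\]
Now write $r=\ip w{w'}$. By \eqref{eq:eta}, the product of the $J$'s equals $(1-\alpha^2r^2)^{-n}\exp\{O(t\sqrt n|r|+t^2)\}$ when $|r|\le\frac12$, and it is always at most $(1-r^2)^{-n}e^{O(nt)}$. The common leading term cancels when $(\mathcal L_m-\mathcal L_0)^2$ is expanded.

The density of $r$ is $O(\sqrt d)(1-r^2)^{(d-3)/2}$. Since $\liminf d/n>2$, we have $(d-3)/2-n\ge\gamma d$ for a fixed $\gamma>0$ and large $n$. Hence, for a constant $\gamma'$,
\[
\E_{\mathcal Q}(\mathcal L_m-\mathcal L_0)^2\lesssim\sqrt d\int_{\R}e^{-\gamma dr^2}\big(e^{\gamma'(t\sqrt d|r|+t^2)}-1\big)\,dr+\sqrt d\,e^{-\gamma d/4+\gamma'nt}.
\]
The right side does not depend on $\alpha$. It tends to zero, by dominated convergence after substituting $z=\sqrt d\,r$. The Cauchy--Schwarz inequality completes the proof.
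\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Take $j=1$, and use the coordinates $x_k=(\xi_k,g_k)$ without assuming \eqref{eq:good}. For $k\ge2$, put
\[
m_k=\ip{\xi_1}{\xi_k}/|g_1|,\qquad y_k=|m_k+\ip{g_k}{w_1}|.
\]
Then $|R_{1k}|=|g_1|y_k/(|x_1||x_k|)$. So $|R|$ is a function of
\[
\mathcal O=\big(|\xi_1|,\ |g_1|,\ (\xi_k,g_k,y_k)_{k\ge2}\big).
\]
Since $\E|g_1|^{-4}=O(N^{-2})$ and $\E|\xi_k|^8\lesssim(1+Ns)^4$,
\[
\E\sum_km_k^4\lesssim P/N^2+PN^2s^4\to0.
\]
Condition on the labels, the factors, all $\xi_k$, and $|g_1|$. Lemma~\ref{lem:phase}, with $n=P-1$, shows that replacing each $y_k$ by $|\ip{g_k}{w_1}|$ changes the joint law of $(c,\mathcal O)$ by $o(1)$ in total variation.

After this replacement, $c_1$ enters $\mathcal O$ only through $|\xi_1|$. Given the labels, the factors and the other components of $\mathcal O$, this is the norm of a $\mathcal N(\theta_1|a_{c_1}|e_1,I_K)$ vector. Replacing $|a_{c_1}|$ by $\sqrt N$ costs at most $|\theta_1|\,\E\big||a_{c_1}|-\sqrt N\big|=O(\sqrt s)=o(1)$ in total variation. After both replacements, $c_1$ is independent of $(\mathcal O,c_{-1})$. The bounds are the same for every $j$, which proves \eqref{eq:indep}.

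Among all pairs of features, let $t$, $\hat t$ and $u$ be the fractions placed together by the true partition, by the estimate, and by both. Then
\[
\mathrm{ARI}=\frac{u-t\hat t}{(t+\hat t)/2-t\hat t}.
\]
The denominator is at least $\frac12\min(t,1-t)$, and $t\to t_0=\sum_k\pi_k^2\in(0,1)$ in probability. The difference $u-t_0\hat t$ is the average over pairs of $1(\hat c_j=\hat c_k)\,(1(c_j=c_k)-t_0)$. Applying \eqref{eq:indep} four times shows that any four distinct labels are jointly independent of $|R|$, up to a uniform $o(1)$ in total variation. Terms from disjoint pairs therefore have expected product $o(1)$, and the other products form a fraction $O(1/P)$ of the total. Hence $\E(u-t_0\hat t)^2\to0$, and the ARI tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Condition~\ref{cond} holds, $Ps\to\infty$, and $Ns/\log P\to\infty$. Part (a) is Proposition~\ref{prop:bench}(b). Part (b) is Theorem~\ref{thm:few} when $a<1$. When $a\ge1$, it is Proposition~\ref{prop:direct}, because $PN^2s^4\asymp P^{1+2a-4b}$. Part (c) is Theorem~\ref{thm:many}.

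For the last assertion, let $\frac34<b<1$. If $N=P-1$, Theorem~\ref{thm:weighted} recovers a switching of $R$, and hence of $B$, from $|R|$. Proposition~\ref{prop:bench}(b) then applies. If $N=3P$, then $PN^2s^4=9P^{3-4b}\to0$, and Theorem~\ref{thm:many} applies.
\end{proof}

\end{document}
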